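\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}

\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}

\newcommand{\vs}{\vspace{0.2in}\noindent\ignorespaces}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Qp}{\mathbb{Q}_p}
\newcommand{\Zp}{\mathbb{Z}_p}
\newcommand{\OP}{\mathrm{OP}}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\DNN}{\mathrm{DNN}}
\newcommand{\SNN}{\mathrm{SNN}}

\title{NP-hardness of $p$-adic Linear Regression for Arbitrary Prime without Forcing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
T.\ Mihara proved that $p$-adic linear regression is NP-hard for every fixed prime number $p$, by extending the forcing method of G.\ D.\ Baker. We give a short proof which needs no forcing. With one sample for each vertex of a graph and three for each edge, a single counting inequality shows that the optimal solutions are exactly the characteristic vectors of the minimum vertex covers. The same inequality gives Mihara's NP-hardness theorems for the $2$-adic dynamic neural network and the $p$-adic smooth neural network.
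\end{abstract}

\tableofcontents

\section{Introduction}
\label{Introduction}

Fix a prime number $p$. In $p$-adic linear regression, one looks for a linear form which minimises the sum of the $p$-adic absolute values of its residuals on finitely many samples. See \cite{BMP25} for the motivation from hierarchical data and for the geometry of optimal solutions. Related optimisation problems come from the $2$-adic dynamic neural network of S.\ Albeverio, A.\ Khrennikov, and B.\ Tirozzi in \cite{AKT99} and \cite{KT00}, and from the van der Put neural network of G.\ L.\ R.\ N'guessan in \cite{Ngu25}.

\vs
G.\ D.\ Baker proved the NP-hardness of $2$-adic linear regression in \cite{Bak26-1}, and T.\ Mihara extended it to every $p$ in \cite{Mih26} Theorem 4.2. Both encode the maximum cut problem for a graph with $n$ vertices and $m$ edges by the function
\[
\sum_{\{i,j\} \text{ an edge}} |1 - c_i - c_j| + (m+1) \sum_{i=0}^{n-1} \bigl( |c_i| + |1 - c_i| \bigr).
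\]
The second sum is a penalty which forces the variables into $\{0,1\}$, and the work lies in showing that it does so. Mihara derives this from an abstract forcing theorem, \cite{Mih26} Theorem 3.2, which compares a vector with its reduction modulo $p$. Baker later obtained a coordinatewise version of forcing in \cite{Bak26-2} Theorem 1 and Corollary 2. It applies to the function above for every $p$, and so gives another proof. There one rounds a coordinate at a time, and checks in three cases that the decrease of the penalty exceeds the change of the other terms.

\vs
In this paper, we prove Mihara's theorem, in his sense of NP-hardness, without a forcing step. We replace maximum cut by vertex cover, and use the function
\[
\sum_{i=0}^{n-1} |c_i| + \sum_{\{i,j\} \text{ an edge}} \bigl( |1 - c_i| + |1 - c_j| + |1 - c_i - c_j| \bigr).
\]
Every edge costs at least $1$, and an edge missed by $\{i \mid |c_i| \geq 1\}$ costs $3$. Counting therefore gives the sharp lower bound directly on the whole of $\Qp^n$. No vector is rounded, and no penalty is weighed against an objective. That optimal solutions have entries in $\{0,1\}$ is read off afterwards from the case of equality. The data have entries in $\{0,1\}$ as in \cite{Mih26}, and the number of samples is $n + 3m$ instead of $m + 2(m+1)n$. The other two NP-hardness results there, \cite{Mih26} Theorems 4.4 and 4.6, follow in a few lines each. The only external result which we use is the NP-completeness of vertex cover. In particular, we neither use nor reprove the abstract forcing theorem.

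\vs
Several ingredients are borrowed. The term $|1 - c_i - c_j|$ is Baker's. Over $\F_2$, our three terms for an edge count the uncut sides of a triangle whose corners are labelled $c_i$, $c_j$, and $0$. Such triangles are a folklore gadget in reductions to maximum cut, and charging each uncovered edge for one more vertex is also standard. Our contribution is the observation that this gadget works over $\Qp$ with no restriction on the variables. For the two neural networks, the repeated sample which fixes the threshold and the choice of clopen sets are adapted from \cite{Mih26}.

\vs
The paper is arranged as follows. Notation is fixed in \S \ref{Convention}, and the three optimisation problems are recalled in \S \ref{p-adic Optimisation}. The counting inequality is proved in \S \ref{Vertex Cover Method}, and the three NP-hardness theorems are deduced from it in \S \ref{NP-hardness}.

\section{Convention}
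\label{Convention}

We write $\N = \{0,1,2,\ldots\}$ and $\N_{< n} = \{0,\ldots,n-1\}$. The number of elements of a finite set $U$ is written $\# U$. For $U \subset \N_{< n}$, the vector $1_U \in \{0,1\}^n$ has $i$-th entry $1$ exactly when $i \in U$. A dot between vectors is the standard inner product.

\vs
The field $\Qp$ carries a $p$-adic absolute value $|\cdot|$ with an arbitrary normalisation, and $\Zp$ is its ring of integers. For $\vec{c} \in \Zp^n$ and $E \in \N$, we write $\vec{c} \bmod p^E$ for the representative of $\vec{c}$ modulo $p^E$ in $\N_{< p^E}^n$. The field $\F_2$ carries the trivial absolute value, given by $|0| = 0$ and $|1| = 1$.

\vs
Graphs are finite, simple, and undirected. A {\it vertex cover} of a graph $G$ is a set of vertices meeting every edge, and $\tau(G)$ is the least size of a vertex cover. By \cite{Kar72}, it is NP-complete to decide, given $G$ and $k \in \N$, whether $\tau(G) \leq k$.

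\section{$p$-adic Optimisation}
\label{p-adic Optimisation}

Following \cite{Mih26}, we use the term {\it $p$-adic optimisation} for any function $\ell \colon \Qp^n \to \R_{\geq 0} \sqcup \{\infty\}$. The problem of minimising $\ell$ over $C \subset \Qp^n$ is written $\OP(\ell,C)$, or $\OP(\ell)$ when $C = \Qp^n$. In the following examples, the data $X = (\vec{x}_{\alpha})_{\alpha=0}^{N-1}$ and $\vec{y} = (y_{\alpha})_{\alpha=0}^{N-1}$ (or $Y$) list the inputs and the outputs of $N$ {\it samples}, which need not be distinct.

\begin{exm}[$p$-adic linear regression]
Samples $(\vec{x}_{\alpha},y_{\alpha}) \in \Qp^n \times \Qp$ define
\[
\ell^{\LR}_{X,\vec{y}}(\vec{c}) := \sum_{\alpha=0}^{N-1} |y_{\alpha} - \vec{c} \cdot \vec{x}_{\alpha}| \qquad (\vec{c} \in \Qp^n).
\]
\end{exm}

\begin{exm}[$2$-adic dynamic neural network]
Fix a precision $E \in \N$. The network has $d$ neurons, and the $j$-th neuron has a weight $\vec{a}_j \in \Q_2^n$ and a threshold $b_j \in \Q_2$. On an input $\vec{x}$, this neuron returns $0$ if $\vec{a}_j \cdot \vec{x} - b_j \in 2^E \Z_2$, and $1$ otherwise. Samples $(\vec{x}_{\alpha},\vec{y}_{\alpha}) \in \{0,1\}^n \times \{0,1\}^d$ define a function $\ell^{\DNN}_{E,X,Y}$ of the $d(n+1)$ parameters. Its value is $\infty$ if some parameter lies outside $\Z_2$. Otherwise it is the sum of the $\ell^1$-norms of the errors, i.e.\ the number of pairs $(\alpha,j)$ for which the output of the $j$-th neuron on $\vec{x}_{\alpha}$ differs from the $j$-th entry of $\vec{y}_{\alpha}$.
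\end{exm}

\begin{exm}[$p$-adic smooth neural network]
Let $B = (B(i))_{i=0}^{n-1}$ be a sequence of clopen subsets of $\Zp^D$, with characteristic functions $1_{B(i)} \colon \Qp^D \to \{0,1\}$. Samples $(\vec{x}_{\alpha},y_{\alpha}) \in \Qp^D \times \Qp$ define
\[
\ell^{\SNN}_{B,X,\vec{y}}(\vec{c}) := \sum_{\alpha=0}^{N-1} \left| y_{\alpha} - \sum_{i=0}^{n-1} c_i 1_{B(i)}(\vec{x}_{\alpha}) \right| \qquad (\vec{c} \in \Qp^n).
\]
\end{exm}

\section{Vertex Cover Method}
\label{Vertex Cover Method}

Let $K$ be a field with a non-Archimedean absolute value, such as $\Qp$ or $\F_2$. Let $G$ be a graph with vertex set $\N_{< n}$ and edge set $\mathcal{E}$, and put $m := \# \mathcal{E}$. For $s,t \in K$ and $\vec{c} = (c_i)_{i=0}^{n-1} \in K^n$, set
\begin{align*}
g(s,t) & := |1 - s| + |1 - t| + |1 - s - t|, \\
\ell_{K,G}(\vec{c}) & := \sum_{i=0}^{n-1} |c_i| + \sum_{\{i,j\} \in \mathcal{E}} g(c_i,c_j).
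\end{align*}

\begin{prp}
\label{cover}
The minimum of $\ell_{K,G}$ on $K^n$ is $m + \tau(G)$, and it is attained exactly at the vectors $1_U$ with $U$ a minimum vertex cover of $G$.
\end{prp}

\begin{proof}
Since $g(1,0) = g(0,1) = g(1,1) = 1$, every vertex cover $U$ satisfies $\ell_{K,G}(1_U) = m + \# U$.

\vs
We always have $g(s,t) \geq 1$, because $(1-s) + (1-t) - (1-s-t) = 1$. If $|s| < 1$ and $|t| < 1$, then $g(s,t) = 3$ by the ultrametric inequality. Given any $\vec{c} \in K^n$, set $U := \{i \in \N_{< n} \mid |c_i| \geq 1\}$, and let $r$ be the number of edges disjoint from $U$. Adding one endpoint of each such edge to $U$ gives a vertex cover, so $\# U + r \geq \tau(G)$. Hence
\[
\ell_{K,G}(\vec{c}) \geq \# U + (m - r) + 3r \geq m + \tau(G) + r.
\]
This determines the minimum.

\vs
Suppose that $\vec{c}$ attains it. Then $r = 0$ and both inequalities are equalities. Thus $U$ is a minimum vertex cover, $c_j = 0$ for every $j \notin U$, and $g(c_i,c_j) = 1$ on every edge. By minimality, each $i \in U$ has a neighbour outside $U$, and so $1 = g(c_i,0) = 1 + 2|1 - c_i|$. We conclude that $\vec{c} = 1_U$.
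\end{proof}

The function $\ell_{K,G}$ is the sum of $|y - \vec{c} \cdot \vec{x}|$ over the following $n + 3m$ pairs $(\vec{x},y) \in \{0,1\}^n \times \{0,1\}$, which we call {\it the samples of $G$}:
\[
(1_{\{i\}},0) \ \text{ for each vertex } i, \qquad (1_{\{i\}},1), \ (1_{\{j\}},1), \ (1_{\{i,j\}},1) \ \text{ for each edge } \{i,j\}.
\]
They do not depend on $K$, and can be listed in polynomial time.

\section{NP-hardness}
\label{NP-hardness}

We first recall the meaning of NP-hardness in \cite{Mih26}. Let $\ell$ be a $p$-adic optimisation on $\Qp^n$, let $E \in \N$, and put $C := \N_{< p^E}^n$. One calls $\ell$ {\it $(E,C)$-reducible} when both of the following hold:
\begin{itemize}
\item[(1)] Every minimiser of $\ell$ on $C$ also minimises $\ell$ on $\Qp^n$.
\item[(2)] Every minimiser $\vec{c}$ of $\ell$ on $\Qp^n$ lies in $C + p\Zp^n$, and $\vec{c} \bmod p^E$ minimises $\ell$ on $C$.
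\end{itemize}
We only need $E = 1$, in which case $C + p\Zp^n = \Zp^n$.

\begin{dfn}[\cite{Mih26} Definition 4.1]
A set $S$ of $p$-adic optimisations is {\it NP-hard} if the integer optimisation problems $\OP(\ell,C)$, where $\ell \in S$ is $(E,C)$-reducible with $E$ and $C$ as above, form an NP-hard family.
\end{dfn}

The decision version of $\OP(\ell,C)$ asks whether the minimum of $\ell$ on $C$ is at most a given bound. Hence $S$ is NP-hard as soon as we can construct from $G$, in polynomial time, the data of a $(1,C)$-reducible $\ell \in S$ whose minimum on $C$ is $m + \tau(G)$. Indeed, the answer for the bound $m + k$ is then affirmative if and only if $\tau(G) \leq k$. Each of the following proofs is such a construction.

\begin{thm}[\cite{Mih26} Theorem 4.2]
\label{LR}
For every prime number $p$, the set of all $p$-adic linear regressions $\ell^{\LR}_{X,\vec{y}}$ is NP-hard.
\end{thm}

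\begin{proof}
The $p$-adic linear regression on the samples of $G$ is $\ell := \ell_{\Qp,G}$. By Proposition \ref{cover}, it has minimum $m + \tau(G)$, and all of its minimisers lie in $\{0,1\}^n \subset C := \N_{< p}^n$. Therefore $\OP(\ell)$ and $\OP(\ell,C)$ have the same optimal solutions, and each of them satisfies $\vec{c} \bmod p = \vec{c}$. Thus $\ell$ is $(1,C)$-reducible.
\end{proof}

\begin{thm}[\cite{Mih26} Theorem 4.4]
\label{DNN}
The set of all $2$-adic dynamic neural networks $\ell^{\DNN}_{1,X,Y}$ of precision $1$ is NP-hard.
\end{thm}

\begin{proof}
Take one neuron, and take the samples of $G$ together with $m + n + 1$ copies of $(\vec{0},0)$. The resulting function $\ell$ is infinite outside $\Z_2^{n+1}$. At $(\vec{a},b) \in \Z_2^{n+1}$, it counts the samples $(\vec{x},y)$ with $\vec{a} \cdot \vec{x} - b \not\equiv y \pmod 2$. This number depends only on $(\vec{a},b) \bmod 2$, so $\ell$ is $(1,\{0,1\}^{n+1})$-reducible. For $\vec{a} \in \{0,1\}^n$, regarded also as an element of $\F_2^n$, we have
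\[
\ell(\vec{a},0) = \ell_{\F_2,G}(\vec{a}), \qquad \ell(\vec{a},1) \geq m + n + 1 > m + \tau(G).
\]
By Proposition \ref{cover} for $K = \F_2$, the minimum of $\ell$ is $m + \tau(G)$.
\end{proof}

\begin{thm}[\cite{Mih26} Theorem 4.6]
\label{SNN}
For every prime number $p$, the set of all $p$-adic smooth neural networks $\ell^{\SNN}_{B,X,\vec{y}}$ is NP-hard.
\end{thm}

\begin{proof}
Let $(\vec{x}_{\alpha},y_{\alpha})_{\alpha=0}^{N-1}$ be the samples of $G$, and let $h \in \N$ be least with $p^h \geq N$. Take $D = 1$ and the inputs $X' := (\alpha)_{\alpha=0}^{N-1}$. For $i \in \N_{< n}$, let $B(i)$ be the union of the balls $\alpha + p^h \Zp$ over those $\alpha \in \N_{< N}$ for which the $i$-th entry of $\vec{x}_{\alpha}$ is $1$. These lists of balls can be written down in polynomial time. The $N$ balls are pairwise disjoint, so $(1_{B(i)}(\alpha))_{i=0}^{n-1} = \vec{x}_{\alpha}$ for every $\alpha \in \N_{< N}$. Hence $\ell^{\SNN}_{B,X',\vec{y}} = \ell_{\Qp,G}$, which has the required properties by the proof of Theorem \ref{LR}.
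\end{proof}

\end{document}
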